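# A multivariate rearrangement inequality for sharpening randomization-based causal inference in $2^K$ factorial designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorial experiments often have outcomes that are not binary. In randomization-based inference, the sharp bound on the sampling variance of an estimated factorial effect is found by permuting the potential outcomes within each arm so that the unit-level effects vary as little as possible. With two arms, the classical rearrangement inequality solves this problem. With more arms the problem is NP-hard, and Lu (2019b) named the lack of a multivariate rearrangement inequality as the obstacle to going beyond binary outcomes.

We prove such an inequality. For any real table with any number of arms, it bounds what rearrangement can achieve by explicit counts over pairs of units. When the counts vanish, the table minimizes the average of every convex function of the unit-level effects. This condition is sufficient but not necessary. It contains both rank preservation in two arms and Lu's generalized monotonicity, and it subsumes every pairwise criterion of the same integer-valued form that is valid for all numbers of arms. Under the condition, the distribution of the unit-level effects is identified. If, in addition, outcomes are bounded, $K$ is fixed and the design is nondegenerate, the plug-in confidence interval has asymptotically exact coverage.

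## 1. Introduction

Factorial designs let an investigator study several treatments, and their interactions, on a single set of units (Fisher, 1935). In medicine they are used to answer two or more questions in one trial. Some end points of such trials are binary, but many are counts, scores, laboratory measurements or durations.

In the potential outcomes framework (Neyman, 1923), the only randomness comes from the treatment assignment. The variance of an estimated effect then involves the variance of the unit-level effects, which cannot be observed. Replacing this term by zero gives conservative inference, and replacing it by a sharp lower bound gives shorter intervals. For two arms, the bound was found by Robins (1988) and Ding and Dasgupta (2016) for binary outcomes. Aronow et al. (2014) found it for general outcomes, using the rearrangement inequality of Hardy et al. (1952).

Dasgupta et al. (2015) carried the framework over to $2^K$ designs. Lu (2019a) treated $2^2$ designs with binary outcomes, showing that tables with a "generalized monotonicity" property are least favorable. Lu (2019b) extended this to all $K$. He left general outcomes open, observing that no multivariate rearrangement inequality seemed to be available. Gao et al. (2024) later expressed the bound as a multi-marginal optimal transport problem and studied its plug-in estimator.

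The same minimization arises in risk aggregation. Explicit solutions are known for mutually exclusive risks (Dhaene and Denuit, 1999), jointly mixable marginals (Wang and Wang, 2016) and monotone densities (Wang and Wang, 2011; Jakobsons et al., 2016). The general conditions used in computation, such as opposite ordering of each column and the sum of the others, do not guarantee optimality (Puccetti and Rüschendorf, 2012; Puccetti and Wang, 2015).

The results of Aronow et al. and of Lu look unrelated, since one rests on ranks and the other on integrality. We show that they are two cases of one inequality. Take a unit with a larger effect and a unit with a smaller one. In each arm, round the difference of their signed outcomes up to a multiple of a period $\delta$. If the rounded differences always add up to a single period, then no rearrangement makes the effects less variable. If they do not, the total excess bounds the possible improvement. This last statement needs no assumption on the table.

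The idea comes from eigenvalue inequalities for sums of Hermitian matrices (Klyachko, 1998; Fulton, 2000) and for products of unitary matrices (Agnihotri and Woodward, 1998; Belkale, 2001). With an infinite period, our condition is a partition of inversion sets, of the kind studied by Dimitrov and Roth (2017). The algebraic sum in our proof is modeled on the Vafa–Intriligator formula and its equivariant form (Bertram, 1997; Gorbounov and Korff, 2017). The proof of the inequality is elementary and uses none of these results.

Section 2 sets up the framework. Section 3 presents the inequality and its consequences for variance estimation. Section 4 works through two examples, and Section 5 discusses limitations and open questions. All proofs are in Appendix A.

## 2. Randomization-based causal inference for $2^K$ factorial designs with general outcomes

### 2.1. $2^K$ factorial designs

With $K$ two-level factors there are $J=2^K$ treatment combinations $z_1,\dots,z_J$. Each main effect or interaction corresponds to a column $h=(h_1,\dots,h_J)'$ of the model matrix, with entries $\pm1$. For example, the first main effect in a $2^2$ design has $h=(-1,-1,1,1)'$. We fix one such column.

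### 2.2. Randomization-based inference

Unit $i=1,\dots,N$ has fixed real potential outcomes $Y_i(z_j)$. Put
$$
x_{ij}=2^{-(K-1)}h_jY_i(z_j),\qquad \tau_i=\sum_{j=1}^J x_{ij}.
$$
The unit-level factorial effects $\tau_i$ are the row sums of the $N\times J$ *table* $x$. Their mean $\bar\tau$ is the estimand, and their variance is $\sigma^2=N^{-1}\sum_i(\tau_i-\bar\tau)^2$. Theorems 1–4 hold for any real table and any $J$, so they also cover arbitrary contrasts in multi-arm experiments.

Assign $n_j\ge2$ units to $z_j$ completely at random, where $\sum_jn_j=N$. Let $\hat\tau$ be the sum of the observed column means of $x$. It is unbiased, and (Dasgupta et al., 2015; Li and Ding, 2017)
$$
\operatorname{Var}(\hat\tau)=\sum_{j=1}^J\frac{S_j^2}{n_j}-\frac{\sigma^2}{N-1},\tag{1}
$$
where $S_j^2$ is the variance of column $j$ with divisor $N-1$.

## 3. Sharpening the Neymanian variance estimator

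### 3.1. Background

The experiment estimates the distribution $F_j$ of each column, but not how the columns are aligned. A *rearrangement* of $x$ is a table obtained by permuting the entries within each column separately.

Let $\sigma_{\rm LB}^2$ be the smallest variance of the row sums over all rearrangements. This is the sharp finite-population lower bound for $\sigma^2$. Let $\sigma_*^2$ be the smallest variance of $X_1+\dots+X_J$ over all couplings of $F_1,\dots,F_J$. Then
$$
\sigma_*^2\le\sigma^2_{\rm LB}\le\sigma^2 .
$$
For $J\ge3$, deciding whether $\sigma_{\rm LB}^2=0$ includes numerical three-dimensional matching, which is NP-complete (Garey and Johnson, 1979).

### 3.2. The rearrangement inequality

Fix a threshold $t$, and let $E=\{i:\tau_i>t\}$ and $k=|E|$. For $0<\delta<\infty$, define the *excess*
$$
c_\delta(t)=\sum_{a\in E}\sum_{b\notin E}\left(\sum_{j=1}^J\left\lceil\frac{x_{aj}-x_{bj}}{\delta}\right\rceil-1\right).\tag{2}
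$$
Each term in parentheses is a nonnegative integer, because $\tau_a>\tau_b$. Write $T_k(y)$ for the sum of the $k$ largest row sums of a table $y$.

The proof rests on two lemmas. The first says that rearrangement costs the top $k$ units at most $c_1(t)$ places, in total, in the periodic orderings of the columns.

**Lemma 1.** Suppose that $0<k<N$ and that no two entries of the same column differ by an integer. List the numbers in $\{x_{ij}:i\le N\}+\mathbb Z$ in increasing order as $\theta_j(m)$, $m\in\mathbb Z$, and write $x_{aj}=\theta_j(m_{aj})$. For every rearrangement $y$, there are integers $r_{aj}\ge0$ $(a\in E,\ j\le J)$ such that
$$
\sum_{a,j}r_{aj}\le c_1(t),\qquad T_k(y)\ge\sum_{a,j}\theta_j(m_{aj}-r_{aj}).
$$
Moreover, for each $j$ the numbers $m_{aj}-r_{aj}$ are distinct modulo $N$.

The second lemma converts places into distances.

**Lemma 2.** Let $\theta:\mathbb Z\to\mathbb R$ be increasing, with $\theta(m+N)=\theta(m)+1$. Let $m_a$ be integers that are distinct modulo $N$. Let $r_a\ge0$ be integers with sum $R$ such that the $m_a-r_a$ are also distinct modulo $N$. Then
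$$
\sum_a\{\theta(m_a)-\theta(m_a-r_a)\}\le\sqrt R+R/N .
$$

**Theorem 1.** For every real $N\times J$ table $x$, every threshold $t$, every $0<\delta<\infty$ and every rearrangement $y$ of $x$,
$$
T_k(y)\ \ge\ T_k(x)-\delta\left\{\sqrt{J\,c_\delta(t)}+\frac{c_\delta(t)}{N}\right\}.\tag{3}
$$

Both error terms are needed. Take $J=2$, $t=0$ and $\delta=1$.

- If $m$ rows are $(1,0)$, another $m$ are $(0,-1)$ and the rest are zero, the excess is $m^2$. Rearrangement lowers $T_k$ by $m$, however large $N$ is.
- If the only rows are $(m,m)$ and $(0,0)$, the excess is $2m-1$ and rearrangement lowers $T_k$ by $m$. So the coefficient of the second term cannot be reduced.

As $\delta\to0$, inequality (3) becomes $T_k(y)\ge k\bar\tau$. This is the comparison with constant effects that underlies Neyman's estimator.

### 3.3. Sharp lower bound of the variance of the unit-level effects

Put $\psi_\delta(d)=\lceil d/\delta\rceil$ for finite $\delta$, and $\psi_\infty(d)=1_{\{d>0\}}$. Call a table *$\delta$-monotone* if
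$$
\sum_{j=1}^J\psi_\delta(x_{aj}-x_{bj})\le1\quad\text{whenever }\tau_a>\tau_b.\tag{4}
$$
More generally, call it *ceiling-monotone* if, for each $t$, some $\delta\in(0,\infty]$ makes (4) hold for all pairs with $\tau_a>t\ge\tau_b$. For a random vector we require the same of almost every pair of independent draws. In a finite table, $\delta=\infty$ can be replaced by any $\delta$ larger than all the column ranges.

We measure the departure from this condition by
$$
\rho(t)=\inf_{0<\delta<\infty}\delta\left\{\frac{\sqrt{Jc_\delta(t)}}{N}+\frac{c_\delta(t)}{N^2}\right\},\qquad D(x)=\int\rho(t)\,dt .
$$
The function $\rho$ is a step function that vanishes outside the range of the $\tau_i$. A ceiling-monotone table has $D(x)=0$.

**Theorem 2.**

(a) Every table satisfies $\sigma^2-2D(x)\le\sigma_*^2\le\sigma^2_{\rm LB}\le\sigma^2$.

(b) Let $X$ be an integrable, ceiling-monotone random vector, and let $X'$ have the same marginal distributions. Then, for every convex $\varphi:\mathbb R\to\mathbb R$,
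$$
\mathrm E\,\varphi(X_1+\dots+X_J)\le \mathrm E\,\varphi(X'_1+\dots+X'_J).
$$
In particular, all ceiling-monotone tables with given marginals have the same distribution of unit-level effects, and they attain the sharp bound.

Part (a) can be applied to any trial rearrangement, such as the output of a heuristic, and then brackets the sharp bound. Part (b) brings several known results together.

**Example 1.** With two arms, $x_i=(-Y_i(z_1),Y_i(z_2))$. Condition (4) with $\delta=\infty$ says that no two units are ranked in opposite orders by the two arms. This is rank preservation, and Theorem 2 gives the bound of Aronow et al. (2014).

**Example 2.** For binary outcomes take $\delta=2^{-(K-1)}$. The left side of (4) is then $(\tau_a-\tau_b)/\delta$, so (4) says that the effects take at most two adjacent values. The generalized monotonicity conditions of Lu (2019a,b) are the cases where these values are $\{0,\delta\}$ or $\{-\delta,0\}$.

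**Example 3.** For any $J$, condition (4) with $\delta=\infty$ says that a row with a larger sum exceeds the other row in only one column. This holds for constant row sums, and for nonnegative tables with at most one positive entry per row. It also allows the exceptional column to change from pair to pair.

The ceiling function in (4) is not an arbitrary choice.

**Theorem 3.** For a function $\psi:\mathbb R\to\mathbb Z$, the following are equivalent.

(i) For all $N$ and $J$, every table that satisfies (4) with $\psi$ in place of $\psi_\delta$ has $\sigma^2=\sigma_{\rm LB}^2$.

(ii) $\psi\ge\psi_\delta$ for some $\delta\in(0,\infty]$.

When an $\infty$-monotone rearrangement exists, the sharp bound can be computed without finding it. Define
$$
L=\min\ N^{-1}\operatorname{tr}\{(A_1+\dots+A_J-\bar\tau I)^2\},
$$
where $A_j$ ranges over the Hermitian $N\times N$ matrices whose eigenvalues are the entries of column $j$.

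**Theorem 4.** The number $L$ is the value of a convex quadratic program with $O(JN^2)$ variables and constraints, and $L\le\sigma^2_{\rm LB}$. Equality holds if and only if some rearrangement of $x$ is $\infty$-monotone. In particular, equality holds if $\sum_jA_j$ has $N$ distinct eigenvalues at some minimizer.

### 3.4. The sharpened variance estimator

Let $\hat F_j$ and $s_j^2$ be the empirical distribution and sample variance of the observed entries of column $j$. Following Gao et al. (2024), find a coupling of $\hat F_1,\dots,\hat F_J$ that minimizes the variance of the sum. This is a linear program. Let $\hat G$ be the distribution of that sum and $\hat\sigma_*^2$ its variance, and set
$$
\hat V=\sum_{j=1}^J\frac{s_j^2}{n_j}-\frac{\hat\sigma_*^2}{N-1}.
$$
The rearrangement inequality controls the over-estimation that remains. Let $G$ be the empirical distribution of the true $\tau_i$, and let $W_p$ denote Wasserstein distance.

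**Theorem 5.** Fix $K$ and let $N\to\infty$. Suppose that the outcomes are uniformly bounded, and that $n_j/N$ and $N\operatorname{Var}(\hat\tau)$ are bounded away from zero. Then
$$
N\{\hat V-\operatorname{Var}(\hat\tau)\}=\sigma^2-\sigma_*^2+o_p(1),\qquad 0\le\sigma^2-\sigma_*^2\le2D(x).
$$
The interval $\hat\tau\pm\Phi^{-1}(1-\alpha/2)\hat V^{1/2}$ has asymptotic coverage at least $1-\alpha$. If $D(x)\to0$, its coverage tends to $1-\alpha$, and $W_1(\hat G,G)\to0$ in probability.

The analyst does not need to know the period. The last conclusion concerns the whole distribution of the unit-level effects, although the joint distribution of the potential outcomes may remain unidentified.

## 4. Worked examples

### 4.1. A table with four types of units

Consider the first main effect in a $2^2$ design with equally many units of the following four types.

| Type | $Y(z_1)$ | $Y(z_2)$ | $Y(z_3)$ | $Y(z_4)$ | $\tau_i$ |
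|---|---|---|---|---|---|
| 1 | 5 | 18 | 50 | 0 | 13.5 |
| 2 | 100 | 100 | 100 | 101 | 0.5 |
| 3 | 98 | 15 | 102 | 2 | −4.5 |
| 4 | 95 | 97 | 52 | 103 | −18.5 |

Ranks are not preserved, and the effects are far from adjacent. Take $\delta=50$. For the pairs $(1,2)$, $(1,3)$, $(1,4)$, $(2,3)$, $(2,4)$ and $(3,4)$, the ceilings in (4) are
$$
(1,1,0,-1),\ (1,0,0,0),\ (1,1,0,-1),\ (0,0,0,1),\ (0,0,1,0),\ (0,1,1,-1).
$$
Each vector sums to one. Hence $\sigma_*^2=\sigma^2_{\rm LB}=\sigma^2=131.1875$, whatever the common number of units of each type.

### 4.2. A binary end point measured with error

Consider the same effect, and suppose that $Y(z_j)$ is distributed as a Bernoulli variable with mean $(1+h_j\bar\tau)/2$ plus an independent error, uniform on $(-w/2,w/2)$. Let $0<\bar\tau<1/2$ and $0<w\le1/2$. We claim that
$$
\sigma_*^2=\bar\tau\left(\tfrac12-\bar\tau\right)\left[1-w\left\{2-\frac{\bar\tau(1-2\bar\tau)}{1-\bar\tau^2}\right\}\right]^2.\tag{5}
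$$
As $w\to0$ this becomes the bound of Lu (2019a). For $\bar\tau=1/4$, errors of at most $0.1$ leave 39% of it.

To prove (5), put
$$
\lambda=2\bar\tau,\qquad\beta_0=\frac{\lambda}{2-\lambda},\qquad\beta_1=\frac{3\lambda}{2+\lambda},\qquad\kappa=\beta_1-\beta_0>0 .
$$
Up to an additive constant, each $h_jY(z_j)$ is distributed as $B_j+wU_j$. Here $B_j$ is Bernoulli with mean $(2+\lambda)/4$, and $U_j$ is independent of $B_j$ and uniform on $(0,1)$. Couple the four arms as follows.

- With probability $\lambda$, set $B_j=1$ in three randomly chosen arms, and draw $U_j$ uniformly from $(0,\beta_{B_j})$.
- Otherwise, set $B_j=1$ in two randomly chosen arms, and draw $U_j$ uniformly from $(\beta_{B_j},1)$.

Given $B_j$, the first case has probability $\beta_{B_j}$, so the marginals are correct. Uniform variables can be coupled to have a constant sum when no interval is longer than the others combined (Wang and Wang, 2016), and this holds in both cases. The two totals are then $3+w(3\beta_1+\beta_0)/2$ and $2+w(2+\beta_0+\beta_1)$. The first exceeds the second by $g=1-w(2-\kappa/2)>0$.

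On this scale, take the period $\delta=1+\kappa w$. The difference between a first-case entry and a second-case entry in arm $j$ is $(B_{aj}-B_{bj})\delta-u$, where $0\le u\le(1+\kappa)w<\delta$. The ceilings therefore add up to $3-2=1$. Theorem 2(b) gives $\sigma_*^2=\lambda(1-\lambda)g^2/4$, which is (5). Note that the period is not the spacing of the underlying binary outcome.

## 5. Concluding remarks

We have proved a rearrangement inequality for tables with any number of columns. It bounds the gap between the true and the worst-case sampling variance by comparisons of pairs of units. Rank preservation and generalized monotonicity are two instances in which this gap vanishes.

There are two limitations. First, we do not obtain a closed form for all marginals. For some marginals no coupling minimizes all convex functions of the sum at once (Bernard et al., 2014). No coupling is then ceiling-monotone, so the condition is not necessary for minimal variance. Second, the independent coupling shows that, in a balanced design, no correction based on the marginals alone can exceed $1/J$ of the first term in (1).

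Several questions remain. We do not know whether the factor $\sqrt J$ in (3) can be replaced by a constant. A version of Theorem 4 for finite periods would be useful, and products of unitary matrices are its natural setting. It would also be of interest to treat several factorial effects jointly.

## Appendix A. Proofs of lemmas and theorems

**Proof of Lemma 1.** The function $u\mapsto\sum_i\lceil u-x_{ij}\rceil$ increases by exactly one from each $\theta_j(m)$ to the next. We may therefore choose the origin of the index so that
$$
\sum_i\lceil\theta_j(m)-y_{ij}\rceil=m
$$
for $y=x$, and hence for every rearrangement $y$. Define
$$
P(w)=\prod_{i=1}^N(w-i),\qquad f^y_{j,m}(w)=\prod_{i=1}^N(w-i)^{\lceil\theta_j(m)-y_{ij}\rceil}.
$$
Then $f^y_{j,m}(w)\sim w^m$ as $w\to\infty$, and $f^y_{j,m+N}=Pf^y_{j,m}$. The ratio $f^y_{j,m+1}/f^y_{j,m}$ is a polynomial of degree one.

Let $q\neq0$ be a complex number such that $P(w)=q$ has distinct roots $w_1,\dots,w_N$. For an integer array $\mu=(\mu_{a j})_{a\in E,\,j\le J}$, put
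$$
H_y(\mu;q)=\sum_{|I|=k}\ \frac{1}{\prod_{i\in I,\,i'\notin I}(w_i-w_{i'})}\ \prod_{j=1}^J\frac{\det\{f^y_{j,\mu_{aj}}(w_i)\}_{a\in E,\,i\in I}}{\Delta(w_I)},\tag{6}
$$
where $I$ runs over the $k$-subsets of $\{1,\dots,N\}$ and $\Delta(w_I)$ is the Vandermonde determinant of $(w_i)_{i\in I}$. Also put
$$
e(\mu)=\sum_{a,j}\mu_{aj}-J\binom k2-k(N-k).
$$

*Step 1: $H_y(\mu;q)$ is a Laurent polynomial in $q$, and its constant term is zero if $e(\mu)<0$.*

Choose $M$ so large that $P^Mf$ is a polynomial for every $f$ appearing in (6). Replacing each $f$ by $P^Mf$ multiplies (6) by $q^{JkM}$. After this replacement, regard the $w_i$ as free variables.

Each ratio $\det/\Delta$ is now a symmetric polynomial in $w_I$, so the whole sum is a symmetric rational function of $w_1,\dots,w_N$. Its product with $\Delta(w_1,\dots,w_N)$ is an antisymmetric polynomial, and is therefore divisible by $\Delta(w_1,\dots,w_N)$. Thus the sum is a symmetric polynomial. At the roots of $P-q$, it becomes a polynomial in $q$.

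As $q\to\infty$, the roots are asymptotic to the $N$ distinct $N$th roots of $q$. Every term of (6) is then $O(|q|^{e(\mu)/N})$. If $e(\mu)<0$, only negative powers of $q$ can occur.

*Step 2: if the constant term of $H_y(\mu;q)$ is nonzero, then $T_k(y)\ge\sum_{a,j}\theta_j(\mu_{aj})$, and for each $j$ the $\mu_{aj}$ are distinct modulo $N$.*

Near $q=0$, label the roots analytically so that $w_i=i+q/P'(i)+O(q^2)$. The denominators in (6) have nonzero limits. The entry $f^y_{j,m}(w_i)$ has order exactly $\lceil\theta_j(m)-y_{ij}\rceil$ in $q$.

Expanding the determinants and using $\lceil u\rceil\ge u$, we see that the term indexed by $I$ has order at least
$$
\sum_{a,j}\theta_j(\mu_{aj})-\sum_{i\in I}\sum_jy_{ij}.\tag{7}
$$
A nonzero constant term requires (7) to be nonpositive for some $I$, which gives the inequality.

If two indices in column $j$ are congruent modulo $N$, two rows of the $j$th determinant are proportional, with a power of $q$ as the factor. Then (6) vanishes identically.

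*Step 3: for the array $m=(m_{aj})$, the constant term of $H_x(m;q)$ is nonzero, and $e(m)=c_1(t)$.*

For $I\ne E$, the bound (7) equals $\sum_{a\in E}\tau_a-\sum_{i\in I}\tau_i$, which is positive. These terms vanish at $q=0$.

For $I=E$, the identity permutation contributes a term of order zero to each determinant. Any other permutation $\pi$ contributes a term of order $\sum_a\lceil x_{aj}-x_{\pi(a)j}\rceil$. This is positive, because the arguments sum to zero and are not all integers. So the term $I=E$ has a finite nonzero limit.

Next, $m_{aj}=\sum_i\lceil x_{aj}-x_{ij}\rceil$. Sum this over $a\in E$ and over $j$. The terms with $i\notin E$ give $c_1(t)+k(N-k)$. Each unordered pair in $E$ gives $\lceil u\rceil+\lceil-u\rceil=1$ in each column. Hence $e(m)=c_1(t)$.

*Step 4: change of basis.*

Fix $a$ and $j$. If $m_0$ is sufficiently negative, then $f^x_{j,m_{aj}}/f^y_{j,m_0}$ is a polynomial of degree $m_{aj}-m_0$. The functions $f^y_{j,m'}/f^y_{j,m_0}$, for $m_0\le m'\le m_{aj}$, are polynomials of degrees $0,\dots,m_{aj}-m_0$. Consequently $f^x_{j,m_{aj}}$ is a finite linear combination of the $f^y_{j,m_{aj}-r}$ with $r\ge0$.

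By multilinearity of the determinants,
$$
H_x(m;q)=\sum_r\gamma_r\,H_y(m-r;q).
$$
The sum is over finitely many nonnegative integer arrays $r$, and the $\gamma_r$ do not depend on $q$.

By Step 3, some $H_y(m-r;q)$ has a nonzero constant term. By Step 1, $0\le e(m-r)=c_1(t)-\sum_{a,j}r_{aj}$. Step 2 gives the remaining assertions. ∎

**Proof of Lemma 2.** The gaps $g_\ell=\theta(\ell)-\theta(\ell-1)$ are periodic in $\ell$, and $\sum_{\ell=1}^Ng_\ell=1$. The sum to be bounded equals $\sum_{\ell=1}^Ng_\ell M_\ell$, where $M_\ell$ counts the pairs $(a,\ell')$ with $\ell'\equiv\ell\pmod N$ and $m_a-r_a<\ell'\le m_a$. It suffices to show that $M_\ell\le\sqrt R+R/N$.

Fix $\ell$, and suppose that $p$ values of $a$ occur in these pairs. For such an $a$, let $\ell_a^-$ and $\ell_a^+$ be the smallest and largest corresponding $\ell'$. The numbers $m_a-\ell_a^+$ are distinct nonnegative integers. The numbers $\ell_a^--(m_a-r_a)$ are distinct positive integers. Also $\sum_a(\ell_a^+-\ell_a^-)=(M_\ell-p)N$. Adding these gives
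$$
R\ge\binom p2+\binom{p+1}2+(M_\ell-p)N=p^2+(M_\ell-p)N .
$$
Thus $p\le\sqrt R$ and $M_\ell-p\le R/N$. ∎

**Proof of Theorem 1.** The cases $k=0$ and $k=N$ are trivial. Otherwise rescale so that $\delta=1$, and number the units so that $E=\{1,\dots,k\}$.

Add $i\varepsilon$ to every entry of row $i$, and apply to this perturbed table the permutations that define $y$. For all small $\varepsilon>0$:

- No two entries of a column differ by an integer.
- A threshold still separates the row sums in $E$ from the others.
- The excess is unchanged, because each difference in (2) decreases slightly and the ceiling is left-continuous.

Take $r_{aj}$ from Lemma 1, and put $R_j=\sum_ar_{aj}$. In each column the $m_{aj}$ are distinct modulo $N$, by the first property. Lemma 2 and the Cauchy–Schwarz inequality give, for the perturbed tables,
$$
T_k(x)-T_k(y)\le\sum_j\left(\sqrt{R_j}+\frac{R_j}{N}\right)\le\sqrt{Jc_1(t)}+\frac{c_1(t)}N .
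$$
Let $\varepsilon\to0$. ∎

**Proof of Theorem 2.** For a random variable $S$, write $\Pi_S(t)=\mathrm E(S-t)_+$. Let $S$ and $S'$ be the sums of a uniformly chosen row of $x$ and of a rearrangement $y$. We have $N\Pi_S(t)=T_k(x)-kt$ and $N\Pi_{S'}(t)\ge T_k(y)-kt$. Theorem 1 therefore gives
$$
\Pi_{S'}(t)\ge\Pi_S(t)-\rho(t).\tag{8}
$$

(a) Repeating every row $M$ times multiplies $N$ by $M$ and the excess by $M^2$, so it leaves $\rho$ unchanged. Every coupling with rational probabilities is a rearrangement of such a repeated table. These couplings are dense, because the set of all couplings is a rational polytope. Hence (8) holds for the sum $S'$ under any coupling. Since the means agree,
$$
\operatorname{Var}(S')-\operatorname{Var}(S)=2\int\{\Pi_{S'}(t)-\Pi_S(t)\}\,dt\ge-2D(x).\tag{9}
$$

(b) Let $x$ and $x'$ consist of $N$ independent draws of $X$ and $X'$, respectively. Rearrange each column of $x$ to be ordered like the corresponding column of $x'$, and call the result $y$.

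The quantity $N^{-1}\sum_i|y_{ij}-x'_{ij}|$ is the $W_1$ distance between two empirical distributions of the same integrable law. It tends to zero almost surely. For fixed $t$, the table $x$ almost surely has $\rho(t)=0$. Letting $N\to\infty$ in (8) gives
$$
\mathrm E\Big(\sum_jX'_j-t\Big)_+\ge\mathrm E\Big(\sum_jX_j-t\Big)_+ .
$$
With equal means, these inequalities for all $t$ are equivalent to the convex order. If both vectors are ceiling-monotone, the inequalities hold in both directions, so the two sums have the same distribution. ∎

**Proof of Theorem 3.** Theorem 2 shows that (ii) implies (i).

Assume (i). We first show that
$$
d_1+\dots+d_m>0\quad\Longrightarrow\quad\psi(d_1)+\dots+\psi(d_m)\ge1.\tag{10}
$$
If this failed, the two-row table with rows $(d_1,\dots,d_m,d_1,\dots,d_m)$ and $(0,\dots,0)$ would satisfy the criterion. But swapping its entries in the first $m$ columns equalizes the row sums, contradicting (i).

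In particular, $\psi(u)\ge1$ for $u>0$. Put $\delta=\sup_{u>0}u/\psi(u)\in(0,\infty]$. Then $\psi(u)\ge\psi_\delta(u)$ for $u>0$.

Now let $v\ge0$. If $\psi(-v)\ge0$, there is nothing to prove. Otherwise write $\psi(-v)=-n$ with $n\ge1$. For any $u>0$, take $n$ copies of $u$ and $\psi(u)$ copies of $-v$. Their total score is zero, so (10) gives $nu\le\psi(u)v$. Thus $n\delta\le v$. So $\delta$ is finite, and $\psi(-v)\ge\lceil-v/\delta\rceil$. ∎

**Proof of Theorem 4.** Diagonal matrices give $L\le\sigma_{\rm LB}^2$.

Three decreasing $N$-vectors are the spectra of Hermitian matrices $A$, $B$ and $A+B$ if and only if a certain system of $O(N^2)$ linear constraints, in these vectors and $O(N^2)$ auxiliary variables, is feasible (Knutson and Tao, 2001). Apply this to the successive partial sums of the $A_j$. Solutions for consecutive steps can be joined by unitary conjugation. This yields the quadratic program.

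*Sufficiency.* We use the Schubert variety method for eigenvalue inequalities (Fulton, 2000). We may assume that $x$ itself is $\infty$-monotone. Fix $t$ with $0<k<N$.

Let $\Omega_j$ be the variety of $k$-dimensional subspaces of $\mathbb C^N$ whose Plücker coordinate $p_I$ vanishes whenever $\sum_{i\in I}x_{ij}<\sum_{a\in E}x_{aj}$. Consider the graph of a linear map $Z:\mathbb C^E\to\mathbb C^{E^c}$. Expanding its minors shows that it lies in $\Omega_j$ provided that $Z_{ba}=0$ whenever $x_{aj}>x_{bj}$.

Let $\mathcal G$ be the set of $(g_1,\dots,g_J)\in GL_N(\mathbb C)^J$ with $\bigcap_jg_j\Omega_j\ne\varnothing$. It is Zariski closed, because the Grassmannian is projective.

For $g_j$ near the identity and $Z$ near zero, $g_j^{-1}\operatorname{graph}(Z)$ is the graph of a map $Z^{(j)}$. Each pair $a\in E$, $b\notin E$ has exactly one $j$ with $x_{aj}>x_{bj}$. Impose the equation $Z^{(j)}_{ba}=0$ for that $j$. When every $g_j$ is the identity, this system is $Z=0$ and its Jacobian in $Z$ is the identity. By the implicit function theorem, $\mathcal G$ contains a neighborhood of the identity. As $GL_N(\mathbb C)^J$ is irreducible, $\mathcal G$ is the whole group.

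Write $A_j=U_j\operatorname{diag}(x_{1j},\dots,x_{Nj})U_j^*$ with $U_j$ unitary. Choose $W\in\bigcap_jU_j\Omega_j$, with orthogonal projection $P_W$. Let $p_I$ be the Plücker coordinates of $U_j^*W$, normalized so that $\sum_I|p_I|^2=1$. The Cauchy–Binet formula gives
$$
\operatorname{tr}(P_WA_j)=\sum_I|p_I|^2\sum_{i\in I}x_{ij}\ge\sum_{a\in E}x_{aj}.
$$
Hence the $k$ largest eigenvalues of $\sum_jA_j$ add up to at least $T_k(x)$. The argument of (8) and (9) gives $L\ge\sigma^2\ge\sigma^2_{\rm LB}$.

*Necessity.* Suppose that the diagonal matrices of some rearrangement attain $L$, and that rows $a$ and $b$ violate (4) with $\delta=\infty$. Then $\tau_a>\tau_b$, and two of the differences $d_j=x_{aj}-x_{bj}$ are positive, say $d_1$ and $d_2$.

Conjugating $A_j$ by a rotation in coordinates $a,b$ turns the traceless part of that block into
$$
\frac{d_j}2\begin{pmatrix}\cos\phi_j&\sin\phi_j\\ \sin\phi_j&-\cos\phi_j\end{pmatrix}.
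$$
Choose small nonzero $\phi_1,\phi_2$ with $d_1\sin\phi_1+d_2\sin\phi_2=0$. The sum of the matrices stays diagonal, and its entries $a$ and $b$ move strictly closer together. This contradicts minimality.

*Distinct eigenvalues.* Differentiating along unitary conjugations shows that, at a minimizer, each $A_j$ commutes with the sum. If the sum has distinct eigenvalues, all the $A_j$ are diagonal in its eigenbasis. They therefore form a rearrangement, and $L=\sigma^2_{\rm LB}$. ∎

**Proof of Theorem 5.** Suppose that all entries lie in an interval of length $C$. Under simple random sampling, $\operatorname{Var}\hat F_j(u)\le1/(4n_j)$. Hence
$$
\mathrm E\,W_2^2(\hat F_j,F_j)\le C\int\mathrm E|\hat F_j(u)-F_j(u)|\,du\le \frac{C^2}{2\sqrt{n_j}} .
$$
So $\varepsilon=\sum_jW_2(\hat F_j,F_j)$ and $s_j^2-S_j^2$ tend to zero in probability.

Transporting each coordinate optimally turns any coupling of the $F_j$ into a coupling of the $\hat F_j$, and conversely. This changes the sum by at most $\varepsilon$ in $L^2$. Hence $|\hat\sigma_*-\sigma_*|\le\varepsilon$. Together with (1) and Theorem 2(a), this proves the displayed assertions.

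By Li and Ding (2017, Theorem 5), $\sqrt N(\hat\tau-\bar\tau)$ is asymptotically normal, with variance $\lim N\operatorname{Var}(\hat\tau)$, under three conditions: the $n_j/N$ have positive limits, the column variances and covariances converge, and the largest squared deviation from a column mean is $o(N)$. Every subsequence has a further subsequence along which these conditions hold. Both coverage statements follow.

Finally, transport the coupling that defines $\hat G$ to a coupling of the $F_j$, and let $S'$ be its sum. The law of $S'$ is within $\varepsilon$ of $\hat G$ in $W_2$, and its standard deviation is at most $\sigma+2\varepsilon$. Let $S$ have law $G$. By (8) and the identity in (9),
$$
\int|\Pi_{S'}-\Pi_S|\le\int(\Pi_{S'}-\Pi_S)+2D(x)\le2\varepsilon(\sigma+\varepsilon)+2D(x).
$$
If $D(x)\to0$, the right side tends to zero in probability.

The laws on a fixed bounded interval form a $W_1$-compact set. On pairs of such laws with equal means, the left side is $W_1$-continuous, and it vanishes only when the laws coincide. Hence the $W_1$ distance between the laws of $S'$ and $S$ tends to zero in probability, and so does $W_1(\hat G,G)$. ∎
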